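# Personalized Truncation without a Search

Claude

*Autonomous unpublished manuscript*

Sun, Dong, Qiu and Yi showed that a sum of bounded nonnegative integers can be released under user-level personalized differential privacy with error within logarithmic factors of the best personalized truncation. Their proof reduces the truncation vectors to a short list and divides the privacy budget over the list. We prove the same guarantee, with the same constants, using a different mechanism that needs neither step. We solve the desired error bound for its coefficient and use the result as the score of one exponential mechanism. Privacy holds because a supremum preserves sensitivity, and accuracy follows from one integral. When the possible noise scales differ by at most a factor of 2, the Laplace mechanism is used instead.

Additional Key Words and Phrases: Differential privacy; sum estimation; exponential mechanism

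## 1 INTRODUCTION

Consider a database instance $\mathbf I$ with values in $[B]=\{0,1,\dots,B\}$, each owned by one or more users from a universe $\mathcal U$. The values owned by any one user total at most $B$. We want to release the sum of all values, $\mathrm{Sum}(\mathbf I)$, under *personalized differential privacy* (PDP), in which user $u$ has a public privacy parameter $\Phi(u)$. We write $\varepsilon_{\min}>0$ and $\varepsilon_{\max}<\infty$ for the infimum and supremum of $\Phi$. Formal definitions are in Section 3.

**Personalized truncation.** A truncation vector $\boldsymbol\tau$ caps the contribution of each user $u$ at $\boldsymbol\tau(u)$, giving a truncated instance $\mathbf I_{\boldsymbol\tau}$. Releasing its sum takes noise of scale

$$\|\boldsymbol\tau\|:=\sup_u \frac{\boldsymbol\tau(u)}{\Phi(u)}.$$

The benchmark is the bias plus $C$ times this scale:

$$\mathrm{Error}_C(\mathbf I,\boldsymbol\tau):=\mathrm{Sum}(\mathbf I)-\mathrm{Sum}(\mathbf I_{\boldsymbol\tau})+C\|\boldsymbol\tau\|.$$

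The best $\boldsymbol\tau$ depends on the private data. The main result of Sun, Dong, Qiu and Yi is that one can compete with it nonetheless. Put $R=\varepsilon_{\max}B/\varepsilon_{\min}$ and $t=\lceil\log_2R\rceil$.

**Theorem 1.1** ([16, Theorem 6.2]). *In the setting above, let $R>1$ and $0<\beta<1$. There is a $\Phi$-PDP mechanism whose error on each instance $\mathbf I$ is, with probability at least $1-\beta$, at most*

$$\inf_{\boldsymbol\tau\in[B]^{\mathcal U}}\mathrm{Error}_C(\mathbf I,\boldsymbol\tau),\qquad C=4t\ln\frac t\beta .$$

The condition $R>1$ only ensures that $C$ is defined.

**Scoring the answer.** The main difficulty identified in [16] is the search through exponentially or infinitely many vectors $\boldsymbol\tau$. The theorem, however, asks only for a number. An underestimate $y$ of the sum has error at most $\mathrm{Error}_C(\mathbf I,\boldsymbol\tau)$, for a nonzero $\boldsymbol\tau$, exactly when

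$$\frac{\mathrm{Sum}(\mathbf I_{\boldsymbol\tau})-y}{\|\boldsymbol\tau\|}\le C. \tag{1}$$

User $u$ can change the left side by at most $\Phi(u)$. The same is then true of its supremum over $\boldsymbol\tau$, however many vectors there are. So we can use this supremum to sample $y$ directly.

**Our results.** Section 4 turns this observation into a self-contained proof of Theorem 1.1. It uses no grid of thresholds, no composition and no union bound. It gives the coefficient

$$C=4\ln\frac R\beta ,$$

which is at most $4t\ln(t/\beta)$ when $t\ge2$. When $t=1$, the Laplace mechanism suffices.

In [16] the theorem is stated for a particular mechanism, their Algorithm 3. We prove the same guarantee for a different mechanism and claim nothing new about that algorithm. With exact real arithmetic, ours can be run by solving $O(t)$ linear programs in expectation, against $t$ for theirs.

## 2 RELATED WORK

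PDP is due to Jorgensen, Yu and Cormode [9], who also gave a personalized exponential mechanism. The benchmark and the personalized linear program that we use come from [16]. That program and its sensitivity argument go back to node-private graph statistics [10] and to R2T [5]. R2T also introduced the race between noisy underestimates that [16] adapts.

The closest earlier idea is the Shifted Inverse mechanism of Fang, Dong and Yi [8]; see also [11, 15]. It applies the exponential mechanism [12] to candidate answers, as the inverse sensitivity mechanism does [1]. It measures how many users must be deleted to bring the true value down to the candidate, and aims for a positive number of deletions. We borrow both the scoring of answers and this shift.

Two other ingredients have precedents. Raskhodnikova and Smith [14] take a maximum of differences divided by sensitivities in their generalized exponential mechanism, which selects one of finitely many candidates. Durfee [6] runs the exponential mechanism with a piecewise linear interpolation of inverse sensitivity. Our contribution is the score (1) and the observation that its slopes alone yield Theorem 1.1.

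Later work on query processing with sampling [13] keeps the doubling race, and later work on hybrid personalized privacy [4] selects a threshold privately. We know of no earlier simplification of the proof in [16].

## 3 PRELIMINARIES

### 3.1 The Privacy Model

We use the model of [16]. The universe $\mathcal U$ may be infinite. An instance assigns a value $\mathbf I(S)\ge0$ to each nonempty $S\subseteq\mathcal U$, owned jointly by the members of $S$. The number $n$ of nonzero values is finite, and $\mathrm{Sum}(\mathbf I)=\sum_S\mathbf I(S)$.

We write $\mathbf I\overset u\sim\mathbf I'$ if one instance arises from the other by setting some values owned by $u$ to zero. In particular, $\mathbf I(S)=\mathbf I'(S)$ whenever $u\notin S$.

**Definition 3.1.** A mechanism $\mathcal M$ is *$\Phi$-PDP* if, for all $\mathbf I\overset u\sim\mathbf I'$ and all measurable sets $E$,

$$\Pr[\mathcal M(\mathbf I)\in E]\le e^{\Phi(u)}\Pr[\mathcal M(\mathbf I')\in E].$$

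Applying a fixed measurable function to the output preserves this property, as one sees by taking preimages.

### 3.2 Truncation Basics

For $\boldsymbol\tau:\mathcal U\to[0,\infty)$, the truncated instance $\mathbf I_{\boldsymbol\tau}$ is a maximizer of $\mathrm{Sum}(x)$ subject to

$$0\le x(S)\le\mathbf I(S)\ \text{ for all }S,\qquad \sum_{S\ni u}x(S)\le\boldsymbol\tau(u)\ \text{ for all }u. \tag{2}$$

Thus $0\le\mathrm{Sum}(\mathbf I_{\boldsymbol\tau})\le\mathrm{Sum}(\mathbf I)$ and $\mathrm{Sum}(\mathbf I_{\mathbf 0})=0$. We need one more standard fact [5, 10, 16], whose proof we include.

**Lemma 3.2.** *If $\mathbf I\overset u\sim\mathbf I'$, then $|\mathrm{Sum}(\mathbf I_{\boldsymbol\tau})-\mathrm{Sum}(\mathbf I'_{\boldsymbol\tau})|\le\boldsymbol\tau(u)$.*

*Proof.* In $\mathbf I_{\boldsymbol\tau}$, set the values owned by $u$ to zero. This loses at most $\boldsymbol\tau(u)$ and leaves a feasible solution of (2) for $\mathbf I'$. The same holds with the instances exchanged. □

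## 4 SUM ESTIMATION UNDER USER-LEVEL PDP

Fix public numbers $0<a\le b$, and let $\mathcal T$ be the set of all $\boldsymbol\tau:\mathcal U\to[0,\infty)$ with $a\le\|\boldsymbol\tau\|\le b$. It contains $a\Phi$, so it is nonempty. Following (1), define

$$h_{\mathbf I}(y):=\sup_{\boldsymbol\tau\in\mathcal T}\frac{\mathrm{Sum}(\mathbf I_{\boldsymbol\tau})-y}{\|\boldsymbol\tau\|},\qquad y\in\mathbb R. \tag{3}$$

We want a $y$ with $0\le h_{\mathbf I}(y)\le C$, so we aim for the midpoint $c=C/2$.

> **Algorithm 1: PDP Sum by One Draw**
>
> **Input:** $\mathbf I,\Phi,a,b,\beta$
>
> 1. Set $c=2\ln\frac{b}{a\beta}$.
> 2. Draw $Y\in\mathbb R$ with density proportional to $w_{\mathbf I}(y)=e^{-|h_{\mathbf I}(y)-c|/2}$.
> 3. **Return** $\max\{Y,0\}$.

The function $h_{\mathbf I}$ is finite, and it is a supremum of lines with slopes in $[-1/a,-1/b]$. Hence, for $y<y'$,

$$\frac{y'-y}{b}\le h_{\mathbf I}(y)-h_{\mathbf I}(y')\le\frac{y'-y}{a}. \tag{4}$$

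So $h_{\mathbf I}$ is a decreasing bijection of $\mathbb R$ whose inverse multiplies the length of every interval by a factor between $a$ and $b$. In particular, $4a\le\int w_{\mathbf I}\le4b$, and line 2 is well defined.

**Theorem 4.1.** *Let $0<a\le b$ and $0<\beta<1$. On instances with finitely many nonzero values, all nonnegative reals, Algorithm 1 is $\Phi$-PDP. On each such instance, with probability at least $1-\beta$, its error is at most*

$$\inf_{\boldsymbol\tau\in\mathcal T\cup\{\mathbf 0\}}\mathrm{Error}_C(\mathbf I,\boldsymbol\tau),\qquad C=4\ln\frac b{a\beta}.$$

*Proof.* *Privacy.* Let $\mathbf I\overset u\sim\mathbf I'$. By Lemma 3.2, each fraction in (3) changes by at most $\boldsymbol\tau(u)/\|\boldsymbol\tau\|\le\Phi(u)$, and so does their supremum. Therefore $w_{\mathbf I}$ and $w_{\mathbf I'}$ are pointwise within a factor $e^{\Phi(u)/2}$, and so are their integrals. The two densities of $Y$ are thus within a factor $e^{\Phi(u)}$.

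*Utility.* Substituting $z=h_{\mathbf I}(y)-c$ and using (4),

$$\Pr\big[|h_{\mathbf I}(Y)-c|>c\big]\le\frac{b\int_{|z|>c}e^{-|z|/2}\,dz}{a\int_{\mathbb R}e^{-|z|/2}\,dz}=\frac ba\,e^{-c/2}=\beta .$$

Outside this event, $0\le h_{\mathbf I}(Y)\le C$. The lower bound gives $Y\le\mathrm{Sum}(\mathbf I)$, because $h_{\mathbf I}(\mathrm{Sum}(\mathbf I))\le0$ and $h_{\mathbf I}$ is strictly decreasing. The upper bound says that $Y\ge\mathrm{Sum}(\mathbf I_{\boldsymbol\tau})-C\|\boldsymbol\tau\|$ for every $\boldsymbol\tau\in\mathcal T$. Hence

$$\mathrm{Sum}(\mathbf I_{\boldsymbol\tau})-C\|\boldsymbol\tau\|\le\max\{Y,0\}\le\mathrm{Sum}(\mathbf I).$$

This also holds for $\boldsymbol\tau=\mathbf 0$, where the left side is zero. □

It remains to choose $a$ and $b$.

*Proof of Theorem 1.1.* Take $a=1/\varepsilon_{\max}$ and $b=B/\varepsilon_{\min}$. Every nonzero $\boldsymbol\tau\in[B]^{\mathcal U}$ lies in $\mathcal T$, and $b/a=R\le2^t$. If $t\ge2$, then $R/\beta\le(t/\beta)^t$, so Theorem 4.1 gives the claim.

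If $t=1$, then $b\le2a$, and we use the Laplace mechanism [7] with a shift. Return $\max\{0,\ \mathrm{Sum}(\mathbf I)+b(Z-\ln\frac1\beta)\}$, where $Z$ has density $\frac12e^{-|z|}$. This is $\Phi$-PDP because user $u$ changes the sum by at most $B\le b\,\Phi(u)$. With probability $1-\beta$ we have $|Z|\le\ln\frac1\beta$, and then the error is at most $\min\{\mathrm{Sum}(\mathbf I),\,4a\ln\frac1\beta\}$. The first term covers $\boldsymbol\tau=\mathbf 0$, and the second covers all other $\boldsymbol\tau\in[B]^{\mathcal U}$. □

The other two guarantees of this form in [16] are special cases. When every value has one owner, (2) is solved by $\min\{\mathbf I(\{u\}),\boldsymbol\tau(u)\}$, which gives the bound of their Theorem 5.2. If also $B=1$, let $\boldsymbol\tau$ be the indicator of $\{u:\Phi(u)\ge\varepsilon\}$. Then $\|\boldsymbol\tau\|\le1/\varepsilon$, which gives the counting bound of their Theorem 4.2.

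**Comparison with the original proof.** Both proofs use Lemma 3.2. The proof in [16] then takes four steps:

1. It partitions the vectors into dyadic classes.
2. It finds a dominating vector for each class and bounds the loss from using it.
3. It makes $t$ private releases and composes them.
4. It controls all $t$ noise variables by a union bound, so that the largest release is still an underestimate.

The supremum in (3) makes the first two steps unnecessary. Drawing only once reduces the last two to one density ratio and one tail integral. The proof of Theorem 4.1 never compares two truncation vectors, and does not even use that $\mathrm{Sum}(\mathbf I_{\boldsymbol\tau})$ is monotone in $\boldsymbol\tau$.

**Comparison with generic mechanisms.** One could try to replace the race by the generalized exponential mechanism [14]. Its overhead for $k$ candidates is $O(\log(k/\beta))$, which on a doubling grid is asymptotically smaller than ours. That route, however, keeps steps 1 and 2, needs the analysis of the selection procedure, and composes the selection with a separate release.

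The usual analysis of Shifted Inverse [8, 11] pays for the size of a finite output range and bounds the error by the effect of deleting users. Here the range of the sum may be unbounded, and that error bound would still have to be converted to the truncation benchmark. With the score (3), the slope bound (4) replaces the finite range, and no conversion is needed.

**Running time.** Theorem 1.1 makes no claim about running time, so its proof is complete. We now check that the supremum does not make the mechanism intractable. We assume exact real arithmetic and exact uniform random variables.

**Proposition 4.2.** *Under these assumptions, Algorithm 1 can be run exactly by solving at most $2\lceil\ln(b/a)\rceil+5$ linear programs in expectation, each with $n+1$ variables.*

*Proof.* Let $P$ be the polytope of pairs $(x,s)$ such that $a\le s\le b$ and $x$ satisfies (2) with $\boldsymbol\tau=s\Phi$. Each $\boldsymbol\tau\in\mathcal T$ gives the point $(\mathbf I_{\boldsymbol\tau},\|\boldsymbol\tau\|)$ of $P$. Conversely, each $(x,s)\in P$ has $\mathrm{Sum}(x)\le\mathrm{Sum}(\mathbf I_{s\Phi})$ and $\|s\Phi\|=s$. Therefore

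$$h_{\mathbf I}(y)=\max_{(x,s)\in P}\frac{\mathrm{Sum}(x)-y}{s},\qquad h_{\mathbf I}^{-1}(z)=\max_{(x,s)\in P}\big(\mathrm{Sum}(x)-zs\big).$$

The second is a linear program. The first becomes one in the variables $x/s$ and $1/s$, by the Charnes–Cooper substitution [2].

We draw $Y$ by rejection sampling [3]. Let $K=\lceil\ln(b/a)\rceil$ and compute $y_k=h_{\mathbf I}^{-1}(c-2k)$ for $k=-K,\dots,K$, so that $w_{\mathbf I}(y_k)=e^{-|k|}$. Define an envelope $\bar w$ as follows.

- Between consecutive points $y_k$, let $\bar w$ be the larger endpoint value of $w_{\mathbf I}$. There $w_{\mathbf I}$ is monotone, so $w_{\mathbf I}\le\bar w\le e\,w_{\mathbf I}$.
- At distance $d$ outside $[y_{-K},y_K]$, let $\bar w=e^{-K-d/(2b)}$. This is at least $w_{\mathbf I}$ by (4). The two tails have total mass $4be^{-K}\le4a\le\int w_{\mathbf I}$.

Propose $y$ with density proportional to $\bar w$, an explicit mixture of uniform and exponential distributions. Accept it with probability $w_{\mathbf I}(y)/\bar w(y)$. Each proposal costs one linear program, and the expected number of proposals is $\int\bar w/\int w_{\mathbf I}\le e+1<4$. □

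This implementation is more involved than the race. We also do not try to match the $O(n)$ and $O(nt)$ running times that [16] obtains for single-owner counts and sums.

## 5 EXTENSION TO THE REAL DOMAIN

Real values are handled in [16, Section 7.1] by discretization. Theorem 4.1 already allows them, so we need only lower $a$.

**Corollary 5.1.** *Let the values be real numbers in $[0,B]$, and let $0<\delta\le B$ and $0<\beta<1$. Algorithm 1 with $a=\delta/\varepsilon_{\max}$ and $b=B/\varepsilon_{\min}$ is $\Phi$-PDP. With probability at least $1-\beta$, its error is at most*

$$\inf_{\boldsymbol\tau\in[0,B]^{\mathcal U}}\mathrm{Error}_C(\mathbf I,\boldsymbol\tau)+n\delta,\qquad C=4\ln\frac R{\delta\beta}.$$

*Proof.* Theorem 4.1 gives privacy and covers every $\boldsymbol\tau\in[0,B]^{\mathcal U}$ with $\|\boldsymbol\tau\|\ge a$. If $\|\boldsymbol\tau\|<a$, then every coordinate of $\boldsymbol\tau$ is below $\delta$, so $\mathrm{Sum}(\mathbf I_{\boldsymbol\tau})\le n\delta$. Hence $\mathrm{Error}_C(\mathbf I,\mathbf 0)\le\mathrm{Error}_C(\mathbf I,\boldsymbol\tau)+n\delta$, and the bound for $\mathbf 0$ applies. □

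## 6 CONCLUSION AND FUTURE DIRECTIONS

Solved for its coefficient, the personalized truncation bound is a score that each user $u$ can change by at most $\Phi(u)$. One draw from the exponential mechanism therefore competes with all truncation vectors at once. We have not evaluated this mechanism experimentally, and we do not claim that the coefficient $4\ln(R/\beta)$ is optimal. In view of [14], it is natural to ask whether an equally short argument gives doubly logarithmic dependence on $R$.

## REFERENCES

[1] Hilal Asi and John C. Duchi. Near instance-optimality in differential privacy. arXiv:2005.10630, 2020.

[2] Abraham Charnes and William W. Cooper. Programming with linear fractional functionals. *Naval Research Logistics Quarterly*, 9:181–186, 1962.

[3] Luc Devroye. *Non-Uniform Random Variate Generation*. Springer, 1986.

[4] Hao Ding, Xinghe Chen, and Wei Dong. Hybrid-PDP: Simultaneously enforcing both record-level and user-level personalized differential privacy. arXiv:2611.40750, 2026.

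[5] Wei Dong, Juanru Fang, Ke Yi, Yuchao Tao, and Ashwin Machanavajjhala. R2T: Instance-optimal truncation for differentially private query evaluation with foreign keys. In *SIGMOD*, pages 759–772, 2022.

[6] David Durfee. Unifying Laplace mechanism with instance optimality in differential privacy. arXiv:2505.02798, 2025.

[7] Cynthia Dwork, Frank McSherry, Kobbi Nissim, and Adam Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, pages 265–284, 2006.

[8] Juanru Fang, Wei Dong, and Ke Yi. Shifted Inverse: A general mechanism for monotonic functions under user differential privacy. In *CCS*, pages 1009–1022, 2022.

[9] Zach Jorgensen, Ting Yu, and Graham Cormode. Conservative or liberal? Personalized differential privacy. In *ICDE*, pages 1023–1034, 2015.

[10] Shiva Prasad Kasiviswanathan, Kobbi Nissim, Sofya Raskhodnikova, and Adam Smith. Analyzing graphs with node differential privacy. In *TCC*, pages 457–476, 2013.

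[11] Ephraim Linder, Sofya Raskhodnikova, Adam Smith, and Thomas Steinke. Privately evaluating untrusted black-box functions. arXiv:2503.19268, 2025.

[12] Frank McSherry and Kunal Talwar. Mechanism design via differential privacy. In *FOCS*, pages 94–103, 2007.

[13] Yuan Qiu, Xiaokui Xiao, and Yin Yang. DP-S4S: Accurate and scalable select-join-aggregate query processing with user-level differential privacy. *Proc. ACM Manag. Data*, 4(3), Article 165, 2026.

[14] Sofya Raskhodnikova and Adam Smith. Efficient Lipschitz extensions for high-dimensional graph statistics and node private degree distributions. arXiv:1504.07912, 2015.

[15] Thomas Steinke. Beyond local sensitivity via down sensitivity. https://differentialprivacy.org/down-sensitivity/, 2023.

[16] Dajun Sun, Wei Dong, Yuan Qiu, and Ke Yi. Personalized truncation for personalized privacy. *Proc. ACM Manag. Data*, 2(6), Article 249, 2024.
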